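# A Splitting Law for the Greedy Semidiscrete Decomposition of Incoherent Low-Rank Matrices

Claude

*Autonomous unpublished manuscript*

We determine the asymptotic output of the greedy alternating algorithm for the semidiscrete decomposition (SDD). The results assume Gaussian starting vectors and an incoherent matrix whose effective rank $r$ is large, at least polylogarithmic in the dimensions, and at most a small power of them. They cover any fixed multiple of $r$ terms. With enough inner iterations, the algorithm behaves, up to an arbitrarily small average error, as if each term replaced the largest singular value $\sigma$ of the residual by the two values $0.4989\sigma$ and $0.3087\sigma$. This gives the error curve explicitly in terms of the singular values. For singular values decaying like $j^{-\alpha}$, the SDD keeps the rate of the SVD if $\alpha<1.318\ldots$, and otherwise saturates at the rate $(k/r)^{-0.818\ldots}$. On a flat spectrum, no fixed number of inner iterations improves this exponent.

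Additional Key Words and Phrases: Semidiscrete Decomposition, Singular Value Decomposition, Greedy Approximation, Quantization

## 1. INTRODUCTION

A $k$-term SDD of an $m\times n$ matrix $A$ is a sum $A_k=\sum_{i\le k}d_ix_iy_i^T$ whose vectors have entries in $\mathcal S=\{-1,0,1\}$ [O'Leary and Peleg 1983]. Kolda and O'Leary [2000] build it greedily and prove that, with suitable starting vectors, each term multiplies the squared residual by at most $1-1/(mn)$. Their experiments suggest much more. On some matrices the SDD keeps pace with the singular value decomposition (SVD) using roughly double the terms, and the norms of its terms begin below the singular values and end above them. We find the exact relation between these two sequences for large incoherent matrices of low rank.

Earlier analyses give one-sided estimates. Chen et al. [2023] prove a conditional, dimension-dependent linear rate for a related ternary method. Neal Riasanovsky and El Kazdadi [2024] study the error of the $\pm1$ version experimentally. Frieze and Kannan [1999] and Jin et al. [2026] give bounds of order $k^{-1/2}$ in cut norms. The sharp worst-case exponent of matching pursuit is known, but it is attained on a specially built dictionary [Klusowski and Siegel 2023]. State evolution [Bayati and Montanari 2011; Fletcher and Rangan 2012] describes a bounded number of nonlinear iterations on a matrix with independent noise. Here the number of iterations is unbounded, and the matrix is rebuilt from their discontinuous outputs.

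The law is stated in §2. We analyze the inner iteration in §3 and the outer iteration in §4, and finish the proofs in §5. Sign vectors are treated in §6.

## 2. THE SPLITTING LAW

### 2.1 The Algorithm

Let $Q(s)$ maximize $x^Ts/\|x\|_2$ over nonzero vectors $x$ with entries in $\mathcal S$. Figure 1 shows the method of Kolda and O'Leary with a Gaussian start and exactly $L$ inner iterations.

> Set $R_1\leftarrow A$. For $k=1,2,\ldots$:
>
> (a) Draw a new standard Gaussian vector $y\in\mathbb R^n$.
>
> (b) Repeat $L$ times: $x\leftarrow Q(R_ky)$, then $y\leftarrow Q(R_k^Tx)$.
>
> (c) Set $x_k\leftarrow x$, $y_k\leftarrow y$, $d_k\leftarrow x^TR_ky/(\|x\|_2^2\|y\|_2^2)$, and $R_{k+1}\leftarrow R_k-d_kx_ky_k^T$.

Fig. 1. The greedy SDD algorithm.

The $k$th *SDD value* is $\hat d_k=d_k\|x_k\|_2\|y_k\|_2$. It satisfies $\|R_{k+1}\|_F^2=\|R_k\|_F^2-\hat d_k^2$.

### 2.2 Incoherent Matrices

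Call $A$ *$r$-incoherent* if $\|A\|_2\le1$, $\|A\|_F^2\le r$, $\operatorname{rank}A\le r^2$, and, for $1\le j\le r$, all entries of
$$m(AA^T)^j-\operatorname{tr}[(AA^T)^j]I,\qquad n(A^TA)^j-\operatorname{tr}[(A^TA)^j]I,\qquad \sqrt{mn}\,(AA^T)^{j-1}A$$
have magnitude at most $r^{3/4}$. We work in the range
$$r\ge K,\qquad r^K\le m,n\le\exp(r^{1/20}),\tag{1}$$
where $K$ is a large constant.

Incoherence is typical. Suppose $A=U\Sigma V^T$, where $\Sigma$ meets the three size conditions and $U,V$ are independent Haar orthogonal matrices. Write a uniform unit vector as a normalized Gaussian vector. By polarization and Bernstein's inequality, each entry above violates its bound with probability $e^{-\Omega(\sqrt r)}$. Thus $A$ is $r$-incoherent with probability $1-e^{-\Omega(\sqrt r)}$ in the range (1).

### 2.3 Statement of the Law

Let $Z$ be standard normal and $\Gamma(\tau)=\tau\,\mathbb E(|Z|-\tau)_+$ for $\tau\ge 0$. The second factor is log-concave, so $\Gamma$ has a unique maximizer $\tau_*\approx0.6120$, and $\Gamma''(\tau_*)<0$. Put
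$$q(s,\tau)=1_{s>\tau}-1_{-s>\tau},\qquad q(s)=q(s,\tau_*),$$
$$c=\mathbb E\,Zq(Z),\qquad \pi_0=\mathbb P(|Z|>\tau_*)\approx0.5405,\qquad a=c^2/\pi_0=4\Gamma(\tau_*)\approx0.8098.$$
Up to scale, $q$ is the optimal three-level Gaussian quantizer [Max 1960]. Define $\rho_\pm$ and $p$ by
$$\rho_\pm=\tfrac12\Big(\sqrt{(1-a)(1+3a)}\pm(1-a)\Big),\qquad \rho_+^p+\rho_-^p=1.\tag{2}$$
Then $\rho_+^2+\rho_-^2=1-a^2$ and $\rho_+\rho_-=a(1-a)$. Numerically, $\rho_+\approx0.4989$, $\rho_-\approx0.3087$, and $p\approx0.7587$.

For a finite word $w$ in the signs $\pm$, let $\rho_w$ be the corresponding product, equal to $1$ for the empty word. Let $\sigma_j$ be the singular values of $A$. List all the numbers $\rho_w\sigma_j$, with multiplicity, as $\theta_1\ge\theta_2\ge\cdots$. Summing a geometric series gives $a^2\sum_k\theta_k^2=\|A\|_F^2$.

**THEOREM 1.** *Given $\varepsilon>0$ and $T\ge1$, there is $L_0$, and for each $L\ge L_0$ there is $K$, such that the following holds. If $A$ is $r$-incoherent and (1) holds, then with probability at least $1-1/r$,*
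$$\sum_{k\le Tr}\big|\hat d_k^2-a^2\theta_k^2\big|\le\varepsilon r .$$
*In particular, $\|A-A_k\|_F^2$ is within $\varepsilon r$ of $a^2\sum_{j>k}\theta_j^2$ for every $k\le Tr$.*

The next bound holds for every number of inner iterations.

**THEOREM 2.** *Given $\varepsilon>0$, $T\ge1$, and $L\ge1$, there is $K$ such that the following holds. If $A$ is $r$-incoherent, $\operatorname{rank}A\le r$, and (1) holds, then with probability at least $1-1/r$,*
$$\|A-A_k\|_F^2\ge(r+k)^{1-2/p}\Big(\sum_j\sigma_j^p\Big)^{2/p}-\varepsilon r\qquad\text{for all }k\le Tr.$$

### 2.4 Comparison with the SVD

**COROLLARY.** *Let $\alpha>1/2$ with $\alpha\ne1/p$, and let $T\ge1$. Take $L$, and then $K$, sufficiently large. Suppose that (1) holds and $A$ is $r$-incoherent with $\sigma_j=(1+j/((2\alpha-1)r))^{-\alpha}$ for $j\le r^2$. Then with probability at least $1-1/r$,*
$$\|A-A_k\|_F/\|A\|_F\asymp(k/r)^{1/2-\min(\alpha,1/p)}\qquad(r\le k\le Tr),$$
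*with constants depending only on $\alpha$. If instead $A$ has $r$ singular values equal to $1$ and the rest zero, the same holds with exponent $1/2-1/p\approx-0.818$ and absolute constants.*

PROOF. For $0<s\le1$, the words with $\rho_w\ge s$ form a tree, say with $N_s$ nodes. Its $N_s+1$ external children have $\rho_w\in[\rho_-s,s)$, and their values $\rho_w^p$ sum to $1$. So $N_s\asymp s^{-p}$, and
$$\#\{k:\theta_k\ge s\}\asymp\sum_{\sigma_j\ge s}(\sigma_j/s)^p .$$
Hence $\theta_k=O((k/r)^{-\min(\alpha,1/p)})$ for all $k$, with a matching lower bound for $r\le k\le2Tr$. In the flat case the exponent is $1/p$. Apply Theorem 1 with $\varepsilon$ small in terms of $T$ and $\alpha$. □

The SVD has error of order $(k/r)^{1/2-\alpha}$. So the SDD needs a bounded multiple of the number of SVD terms when $\alpha<1/p\approx1.318$, and an unbounded multiple when $\alpha>1/p$.

The saturation is caused by the greedy method. Take a flat spectrum with Haar singular vectors, and let $\epsilon=2^{-b}$. Round the entries of $\sqrt m\,U$ and $\sqrt n\,V$ toward zero to multiples of $\epsilon$ of magnitude at most $1/\epsilon$. Each singular vector moves by at most $2\epsilon$ in root mean square. By sign symmetry, the errors of the $r$ outer products are uncorrelated. Binary expansion therefore gives an SDD with $r(2b+1)^2$ terms and root mean square relative error at most $4\epsilon$. By Theorem 2, Figure 1 needs $\Omega(r\epsilon^{-1.22})$ terms for this accuracy, which is exponential in $b$.

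## 3. THE INNER ITERATION

We show that $Q$ acts as a linear map plus an error that the residual nearly annihilates, in the spirit of Bussgang [1952]. The main difficulty is that this error must be bounded *linearly* in the coherence of the residual. A fractional power of the coherence would be useless over order $r$ steps.

### 3.1 Notation

Vectors are functions on the disjoint union of the row and column indices, called the two *sides*. Rows have weight $1/m$ and columns have weight $1/n$. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|$, and $\int$ refer to these weights, and $\operatorname{avg}$ is the mean over one side. Put $N=\min(m,n)$.

An operator $\Phi$ is identified with its kernel through $(\Phi v)(i)=\langle\Phi(i,\cdot),v\rangle$. The kernel of $u\otimes v$ is $u(i)v(i')$. Let $\Phi^\circ$ be the kernel obtained by centering the diagonal entries on each side, and set
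$$|||\Phi|||=\max\Big\{\max_{i,i'}|\Phi(i,i')|,\ \max_i\Big(r\int|\Phi(i,\cdot)|^3\Big)^{1/3}\Big\}.$$
Then $|||\Phi^\circ|||\le2|||\Phi|||$. Also,
$$\text{entries at most }\beta\text{ and row norms at most }\beta/\sqrt r\quad\Longrightarrow\quad|||\Phi|||\le\beta.\tag{3}$$

For a residual $R$, let $H$ be the symmetric kernel equal to $\sqrt{mn}\,R_{ii'}$ between row $i$ and column $i'$, and zero within each side. Its nonzero eigenvalues are $\pm\sigma_j(R)$. Put $\mu_t=r^{-1}\sum_j\sigma_j(R)^{2t}$.

Fix $L$, $T$, $\delta\in(0,1)$, and $\gamma>0$. For $r^{-1/20}\le\eta\le r^{-\gamma}$, call $R$ *$\eta$-regular* if

- $\|R\|_2\le2$, $\|R\|_F^2\le r$, and $\operatorname{rank}R\le2r^2$;
- at least $\delta r$ singular values of $R$ are at least $\sqrt\delta$;
- $|||(H^j/r)^\circ|||\le25^j\eta$ for all $j\ge1$.

Until §4.2, $R$ is a fixed $\eta$-regular matrix. Then $\mu_t\ge\delta^{t+1}$ and $H^2(i,i)\le2r$, so
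$$|(Hv)(i)|\le\sqrt{2r}\,\|v\|.\tag{4}$$

We will choose a large integer $M$, and then $K$. Constants $C$ and $O(\cdot)$ may depend on $L,T,\delta,\gamma,M$. A quantity is *negligible* if it is at most $r^{-D}$, where $D$ can be made arbitrarily large by taking $M$, and then $K$, large. *With high probability* means outside an event of negligible probability.

Since $Q$ is scale invariant, we may start from a vector $g$ that is standard Gaussian for $\langle\cdot,\cdot\rangle$ on the column side. The iterates are $z_1=Q(Hg)$ and $z_{t+1}=Q(Hz_t)$, ending with $x=z_{2L-1}$ and $y=z_{2L}$. Define
$$f_t=H^tg/\sqrt{r\mu_t},\qquad\kappa_t=c^{-1}\sqrt{\mu_t/\mu_{t+1}},$$
so that $f_{t+1}=\kappa_tH(cf_t)$. Vectors with subscript $t$ live on the side of $z_t$. There, the entries of $f_t$ are Gaussian with variance $1+O(\eta)$ and pairwise correlations $O(\eta)$. Let $\hat f_t(i)$ be $f_t(i)$ scaled to variance one.

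We use two standard facts about functions $\varphi$ of $g$ [Pisier 1986]. The Poincaré inequality states that $\|\varphi-\mathbb E\varphi\|_{L^s}\le C_s\|\nabla\varphi\|_{L^s}$ for $2\le s<\infty$. The concentration inequality states that $\mathbb P(|\varphi-\mathbb E\varphi|>u)\le2e^{-u^2/5}$ if $\varphi$ is $1$-Lipschitz. In particular, a $Cr^{-1/2}$-Lipschitz function is within $\eta$ of its mean with high probability.

### 3.2 A Smoothed Iteration

Choose a smooth function $\chi$ such that
$$\zeta_1(s)=(s-\tau_*)_+-\chi(s-\tau_*)$$
has compact support and is orthogonal, under the Gaussian measure, to all polynomials of degree at most $M+1$. To obtain one, smooth the corner and add a bump function times a suitable polynomial. By integration by parts, $\zeta_0=\zeta_1'$ is orthogonal to all polynomials of degree at most $M$.

Let $\omega$ be smooth and compactly supported, with $\omega(\tau)=\tau$ on $[0,1]$. Set
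$$\tilde q(s,\tau)=\chi'(s-\tau)-\chi'(-s-\tau),\qquad
\psi(s,\tau)=\sum_\pm\big[\chi(\pm s-\tau)-\omega(\tau)\chi'(\pm s-\tau)\big].$$
All their derivatives of positive order are bounded. The orthogonality gives
$$\mathbb E\,\partial_s\tilde q(Z,\tau_*)=c,\qquad\mathbb E\,\psi(Z,\tau_*)=0,\qquad\mathbb E\,\partial_\tau\psi(Z,\tau_*)=\Gamma''(\tau_*).\tag{5}$$

The smoothed iteration starts from $\tilde F_1=f_1$. Given $\tilde F_t$, obtain $\tilde\tau_t$ from $\tau_*$ by $M$ repetitions of
$$\tau\leftarrow\tau-\operatorname{avg}\psi(\tilde F_t,\tau)/\Gamma''(\tau_*).\tag{6}$$
Then put $\tilde z_t=\tilde q(\tilde F_t,\tilde\tau_t)$ and $\tilde F_{t+1}=\kappa_tH\tilde z_t$. The vectors $\tilde F_t,\tilde z_t$ are odd in $g$, and $\tilde\tau_t$ is even. Throughout, $t\le2L$.

**LEMMA 1.** *For $1\le j\le M+2$, every $j$th derivative of $\tilde F_t$, $\tilde z_t$, or $\tilde\tau_t$ in unit directions has norm at most $C\eta^{(j-1)/2}r^{-1/2}$. For a single entry $\tilde F_t(i)$ the bound is $C\eta^{(j-1)/2}$.*

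PROOF. Let $v=Hh$ with $\|h\|\le r^{-1/2}$. Then $\|v\|\le2r^{-1/2}$ and $|v(i)|\le\sqrt2$. Let $J$ be the set where $v(i)^2\ge1250\eta$. Regularity of $H^2$ gives
$$1250\eta|J|^2\le\Big\langle\sum_{i\in J}\operatorname{sign}(v(i))H(i,\cdot),h\Big\rangle^2\le2|J|+625\eta|J|^2,$$
so $|J|\le r$. An entrywise product of $\ell\le M+2$ such vectors therefore has norm at most
$$C\eta^{(\ell-1)/2}r^{-1/2}+C\sqrt{r/N}\le C\eta^{(\ell-1)/2}r^{-1/2}.$$
This remains true if some factors are constants of magnitude at most $r^{-1/2}$.

Call a function of $g$ *tame* if it satisfies the first bound of the lemma. Suppose that a vector $u$ and a scalar $\tau$ are tame, and let $\varphi$ be $\tilde q$ or $\psi$. A $j$th derivative of $\varphi(Hu,\tau)$ is a sum of bounded multiples of products of $\ell$ derivatives of $Hu$ or $\tau$, whose orders sum to $j$. Each product has norm at most $C\eta^{(j-\ell)/2}\eta^{(\ell-1)/2}r^{-1/2}$. So $\varphi(Hu,\tau)$ and its average are tame. Induction from the tame vector $g/\sqrt r$ proves the first claim, and (4) gives the second. □

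**LEMMA 2.** *For every unit vector $h$ and every $i$,*
$$\mathbb E\|\nabla\langle h,\tilde z_t-cf_t\rangle\|^2\le C\eta^2/r,\qquad
\mathbb E\|\nabla(\tilde F_t-f_t)(i)\|^2\le C\eta^2 .$$
*Both bounds also hold without $\nabla$, and $\mathbb E(\tilde\tau_t-\tau_*)^2\le C\eta^2$.*

PROOF. The functions in the display are odd, so the Poincaré inequality removes $\nabla$. We use induction on $t$. The difference $\tilde F_t-f_t$ is zero for $t=1$ and equals $\kappa_{t-1}H(\tilde z_{t-1}-cf_{t-1})$ afterward. Hence the first bound for $t-1$ gives the second bound for $t$, and also
$$\mathbb E\|\nabla\langle h,\tilde F_t-f_t\rangle\|^2\le C\eta^2/r.\tag{7}$$
By (5) and concentration, $\operatorname{avg}\psi(\tilde F_t,\tau_*)$ has second moment $O(\eta^2)$. Since $\psi$ is Lipschitz, (6) gives the bound on $\tilde\tau_t$.

Write $\partial_s\tilde q(\tilde F_t,\tilde\tau_t)=c+v+v'$, where $v(i)=\partial_s\tilde q(\hat f_t(i),\tau_*)-c$. Then $\mathbb Ev'(i)^2\le C\eta^2$. Let $J$ be the Jacobian of $\tilde F_t$. It factors as $J=HJ_0$ with $\|J_0\|\le Cr^{-1/2}$. With entrywise products,
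$$\nabla\langle h,\tilde z_t\rangle=c\nabla\langle h,\tilde F_t\rangle+J^*(hv)+J^*(hv')+\langle h,\partial_\tau\tilde q(\tilde F_t,\tilde\tau_t)\rangle\nabla\tilde\tau_t .$$
The first term is handled by (7). The third has second moment at most $C\eta^2/r$. In the fourth, the inner product is odd and $Cr^{-1/2}$-Lipschitz, so that term has second moment at most $C/r^2$.

For the second term, $v(i)$ is a centered even function of $\hat f_t(i)$. Its Hermite expansion starts in degree two, so $|\mathbb Ev(i)v(i')|\le C(H^{2t}(i,i')/r)^2$. The Schur test and Hölder's inequality give
$$\mathbb E\|H(hv)\|^2\le C\max_i\ r\int\Big|\frac{H^2(i,\cdot)}r\Big|\Big(\frac{H^{2t}(i,\cdot)}r\Big)^2\le C(\eta^3+r/N).$$
Thus $\mathbb E\|J^*(hv)\|^2\le C\eta^2/r$. □

### 3.3 Removing the Smoothing

A function of $g$ with a small Hessian is nearly Gaussian [Chatterjee 2009]. We need a form of this principle that is accurate to high order.

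**LEMMA 3.** *Let $G_1,G_2$ be smooth functions of $g$ whose $j$th derivatives in unit directions are at most $C\eta^{(j-1)/2}$ for $2\le j\le M+2$. Suppose there are independent standard normal linear functionals $s_1,s_2$ of $g$ with*
$$\mathbb E\big[(G_b-s_b)^2+\|\nabla(G_b-s_b)\|^2\big]\le C\eta\qquad(b=1,2).$$
*Then, for $\zeta\in\{\zeta_0,\zeta_1\}$ and $u>0$,*
$$|\mathbb E\,\zeta(G_1)\zeta(G_2)|\le C\eta^{M/8},\qquad\mathbb P(|G_1-\tau_*|\le u)\le Cu+C\eta^{M/8}.$$

PROOF. Put $\vartheta=\eta^{1/8}$ and $e=G-s\in\mathbb R^2$. The function $\|\nabla e\|$ is $C\vartheta^4$-Lipschitz and has mean at most $C\vartheta^4$. By concentration and the Poincaré inequality, $\nabla e$ and $e$ have size $O(\vartheta^4)$ in every fixed moment. So both are at most $\vartheta^2$ outside an event of probability $C\vartheta^M$.

Write $g=(s,g^\perp)$. Outside a set of $g^\perp$ of probability $C\vartheta^M$, these two bounds hold at some point with $|s|\le1$. Fix such a $g^\perp$. On the disc $|s|\le1/\vartheta$, the derivative bounds give
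$$|D^je(s)|\le C\vartheta^{j+1}\qquad(0\le j\le M+2).$$
The complement of the disc has probability at most $C\vartheta^M$. Inside it, $\partial G_1/\partial s_1\ge1/2$, which proves the second claim.

On the disc, $G$ is a diffeomorphism whose image contains any fixed compact set. Its inverse $u+e'(u)$ obeys the same derivative bounds, as one sees by rescaling the disc to radius one. The density of $G$ contributed by the disc, divided by the standard Gaussian density, is
$$\exp\big(-u\cdot e'(u)-|e'(u)|^2/2\big)\det(I+De'(u)).$$
On a fixed compact set its $j$th derivatives are $O(\vartheta^j)$ for $j\le M+1$. On the support of $\zeta(u_1)\zeta(u_2)$ it is therefore within $C\vartheta^{M+1}$ of a polynomial of degree $M$. That polynomial integrates to zero against $\zeta(u_1)\zeta(u_2)$. □

By Lemmas 1 and 2, Lemma 3 applies to any two distinct entries of the vector
$$G^\pm(\tau)=\pm\tilde F_t-\tau+\tau_*.$$
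Here $\tau$ may be $\tilde\tau_t$ or a constant within $C\sqrt\eta$ of $\tau_*$. The functionals $s_1,s_2$ come from orthonormalizing the two entries of $\pm f_t$. Separating diagonal and off-diagonal terms gives, for unit $h$,
$$\mathbb E\langle h,\zeta(G^\pm(\tau))\rangle^2\le C\eta^{M/8}+C/N,\tag{8}$$
which is negligible.

**LEMMA 4.** *Uniformly in $i$ and in unit vectors $h$, the following are negligible:*
$$\mathbb P\big(z_t(i)\ne q(\tilde F_t(i),\tilde\tau_t)\big),\qquad\mathbb E\langle h,z_t-\tilde z_t\rangle^2,\qquad
\mathbb E\Big(\|z_t\|^2-\sum_\pm\operatorname{avg}\chi'(\pm\tilde F_t-\tilde\tau_t)\Big)^2 .$$

PROOF. The last two claims follow from the first and (8) with $\zeta=\zeta_0$. For the first, we use induction on $t$. We have $z_t=Q(F)$, where $F=f_1$ if $t=1$ and $F=\kappa_{t-1}Hz_{t-1}$ otherwise. By (4) and the induction hypothesis, each $\mathbb E(F-\tilde F_t)(i)^2$ is negligible.

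The vector $z_t$, with its best coefficient $d$, minimizes $\|F-dz\|$. Hence $\tau_F=d/2$ minimizes
$$\mathcal E_F(\tau)=\operatorname{avg}\operatorname{dist}(F,2\tau\mathcal S)^2=\|F\|^2-4\Gamma_F(\tau),\qquad\Gamma_F(\tau)=\tau\operatorname{avg}(|F|-\tau)_+ .$$
Moreover, $z_t(i)=q(F(i),\tau_F)$ unless $|F(i)|=\tau_F$. We show that $\tau_F-\tilde\tau_t$ is negligible with high probability. The assertions in the next three paragraphs all hold with high probability.

*Locating the threshold.* We have $\|F-f_t\|\le C\eta$. The function $\mathcal E_F(\tau)^{1/2}$ is Lipschitz in $F$ and $\tau$. Concentration on a grid gives $\mathcal E_F=1-4\Gamma+O(\eta)$ on $[0,5]$. For $\tau>5$, we have $\operatorname{dist}(s,2\tau\mathcal S)\ge\min(|s|,(10-|s|)_+)$, so concentration gives $\mathcal E_F(\tau)>1/2>1-a$. Thus $\tau_F$ lies in an interval $\mathcal J=[\tau_*-C\sqrt\eta,\tau_*+C\sqrt\eta]$.

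*Comparing objectives.* Put $\tilde\Gamma(\tau)=\tau\sum_\pm\operatorname{avg}\chi(\pm\tilde F_t-\tau)$. By (8), for each $\tau\in\mathcal J$, the difference $\Gamma_{\tilde F_t}(\tau)-\tilde\Gamma(\tau)$ has second moment at most $u^4$ for a negligible $u$. This difference is $C$-Lipschitz in $\tau$. Chebyshev's inequality on a grid of mesh $u$ shows that its supremum over $\mathcal J$ is negligible. The same then holds for $\Gamma_F-\tilde\Gamma$.

*Comparing maximizers.* On $\mathcal J$, $\tilde\Gamma'=\operatorname{avg}\psi(\tilde F_t,\cdot)$. By (5), $\tilde\Gamma'(\tau_*)=O(\eta)$ and $\tilde\Gamma''=\Gamma''(\tau_*)+O(\sqrt\eta)$. So $\tilde\Gamma$ is strongly concave on $\mathcal J$, with its maximizer within $C\eta$ of $\tau_*$. Each repetition of (6) reduces the distance to this maximizer by a factor $C\sqrt\eta$. Both $\tilde\tau_t$ and, by strong concavity, $\tau_F$ are therefore at negligible distance from it.

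Finally, $z_t(i)\ne q(\tilde F_t(i),\tilde\tau_t)$ requires one of $\pm\tilde F_t(i)$ to lie within $|(F-\tilde F_t)(i)|+|\tau_F-\tilde\tau_t|$ of $\tilde\tau_t$. By Lemma 3 this has negligible probability. □

We now fix $M$ large enough for the following lemma. For $z=z_t$, write $\bar z=cf_t$.

**LEMMA 5.** *Let $B$ be a fixed operator with $\|B\|\le2$ and rank at most $Tr$. The following hold for $z=z_t\in\{x,y\}$.*

*(i) $\mathbb E\langle h,z-\bar z\rangle^2\le C\eta^2/r$ for all unit $h$.*

*(ii) $\mathbb E\big[(1+|\ell|)1\{z(i)\ne q(\hat f_t(i))\}\big]\le C\eta$ for each $i$ and each linear functional $\ell$ of $g$ with variance at most one.*

*(iii) On an event $\mathcal G$ of probability at least $1-r^{-3}$, for $1\le j\le r$,*
$$\|z\|^2=\pi_0+O(\eta),\qquad\|H(z-\bar z)\|+\|B(z-\bar z)\|\le C\eta,$$
$$\max_i|(H^jz)(i)|\le2^jr^{1/30},\qquad\|H^jg\|^2/r=\mu_j+O(4^j\eta).$$

PROOF. Part (i) combines Lemmas 2 and 4.

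For (ii), put $s=\hat f_t(i)$. Outside an event of negligible probability, disagreement requires $|\pm s-\tau_*|\le|e|$ for one choice of sign, where
$$e=\pm(\tilde F_t(i)-s)-(\tilde\tau_t-\tau_*).$$
By Lemmas 1 and 2, $\mathbb E(e^2+\|\nabla e\|^2)\le C\eta^2$. Write $g=(s,g^\perp)$ and $e^*(g^\perp)=\sup_{|s|\le2}|e|$. The one-dimensional Sobolev inequality gives $\mathbb E(e^*)^2\le C\eta^2$. The indicator of $|\pm s-\tau_*|\le|e|$ is at most
$$1\{|s|\le2,\ |\pm s-\tau_*|\le e^*\}+|e|.$$
Multiply by $1+|\ell|$, integrate the first term over $s$, and apply the Cauchy–Schwarz inequality.

For (iii), the ranges of $H$ and $B^*$ span at most $5r^2$ dimensions. By Lemma 4, the projection of $z-\tilde z_t$ onto this span is negligible with high probability. So we may replace $z$ by $\tilde z_t$ in the second and third claims.

The norms in the second claim then have mean $O(\eta)$ by Lemma 2, because $H$ and $B$ have squared Hilbert–Schmidt norm $O(r)$. They are $Cr^{-1/2}$-Lipschitz, so they concentrate. Each $(H^j\tilde z_t)(i)$ is odd and $C2^j$-Lipschitz, so the third claim follows from concentration, a union bound, and (1). The smooth expression for $\|z\|^2$ in Lemma 4 is $Cr^{-1/2}$-Lipschitz with mean $\pi_0+O(\eta)$. Finally, $\|H^jg\|$ is $2^j$-Lipschitz with mean square $r\mu_j$. □

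It follows that on $\mathcal G$, for $t,t'\in\{2L-1,2L\}$ and $1\le j\le r$,
$$\langle z_t,H^jz_{t'}\rangle=c^2\frac{\mu_{(t+t'+j)/2}}{\sqrt{\mu_t\mu_{t'}}}+O(2^j\eta)\tag{9}$$
when $t+t'+j$ is even. Otherwise the inner product is zero.

## 4. THE OUTER ITERATION

### 4.1 The Effect of One Term

Let $R'$ be the next residual and $H'$ its kernel. In the next lemma, vectors are written in orthonormal coordinates on their side. Put
$$\hat x=x/\|x\|,\quad \hat y=y/\|y\|,\quad w=R^T\hat x,\quad\hat d=w^T\hat y,\quad\xi=aw-\hat d\hat y,\quad\Pi=I-\hat x\hat x^T.$$
Also put $\bar\sigma^2=\mu_{2L}/\mu_{2L-1}$, which is at most $4$.

**LEMMA 6.** *On $\mathcal G$, we have $\hat d=a\bar\sigma+O(\eta)$, $\|\xi\|^2\le a+O(\eta)$, $\|B\xi\|\le C\eta$, and*
$$R'^TR'\preceq R^TR+\frac{\xi\xi^T}{a(2-a)},\tag{10}$$
$$R'R'^T=(1-a)RR^T+a\,\Pi RR^T\Pi+E,\tag{11}$$
*where $E$ has trace norm $O(\eta)$. Moreover, $\mathbb E[1_{\mathcal G}\,\xi\xi^T]\preceq(C\eta^2/r)I$.*

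PROOF. By (9), $\|w\|^2=a\bar\sigma^2+O(\eta)$ and $\hat d=a\bar\sigma+O(\eta)$. Hence
$$\|\xi\|^2=a^2(1-a)\bar\sigma^2+O(\eta)\le a+O(\eta).$$
Since $H\bar x=\bar\sigma\bar y$,
$$\xi=a\pi_0^{-1/2}\big[H(x-\bar x)-\bar\sigma(y-\bar y)\big]+O(\eta)Hx+O(\eta)y .$$
Lemma 5 now gives $\|R\xi\|+\|B\xi\|\le C\eta$ and the bound on $\mathbb E[1_{\mathcal G}\xi\xi^T]$.

We have $R'=\Pi R+\hat xv^T$, where $v=w-\hat d\hat y=(1-a)w+\xi$. Thus $R'^TR'=R^TR-ww^T+vv^T$. The Cauchy–Schwarz inequality gives (10), since $(1-a)^2+a(2-a)=1$.

For (11), expand $R'R'^T$ and substitute
$$Rv=(1-a)RR^T\hat x+R\xi,\qquad \|v\|^2=\|w\|^2-\hat d^2=(1-a)\hat x^TRR^T\hat x+O(\eta).\quad□$$

**LEMMA 7.** *For $1\le j\le r$, the kernel $\Xi_j=1_{\mathcal G}(H'^j-H^j)$ has entries of magnitude at most $C25^jr^{1/15}$, and*
$$|||(\mathbb E\,\Xi_j)^\circ|||\le(C_0j+C)25^j\eta .$$
*Here $C_0\ge1$ depends only on $L$ and $\delta$.*

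PROOF. For a random vector $U$, let $[U]^2$ be the larger of $\max_i\mathbb EU(i)^2$ and $\sup_{\|h\|=1}r\,\mathbb E\langle h,U\rangle^2$. By (3) and (4), for a bounded random scalar $\beta$,
$$|||\mathbb E\,\beta\,U\otimes V|||\le\sup|\beta|\,[U][V],\qquad[HU]\le2[U].\tag{12}$$
By Lemma 5(i), $[x]$, $[y]$, $[\bar x]$, and $[\bar y]$ are at most $C$.

Take $u,v\in\{x,y\}$ and $s,s'\ge0$. Put $U=H^su$ and $V=H^{s'}v$, and define $\bar U,\bar V$ in the same way from $\bar u,\bar v$. We claim that
$$|||(\mathbb E\,U\otimes V)^\circ|||\le C_025^{s+s'}\eta+C2^{s+s'}\eta.\tag{13}$$
The kernel $\mathbb E\,\bar U\otimes\bar V$ is one block of $c^2H^{s+s'+t+t'}/(r\sqrt{\mu_t\mu_{t'}})$, where $t,t'\le2L$. By regularity it contributes the first term of (13). The remainder is
$$\Psi=\mathbb E\,U\otimes(V-\bar V)+\mathbb E(U-\bar U)\otimes\bar V .$$

For every linear functional $\ell$ of $g$ with variance at most one,
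$$|\mathbb E(U-\bar U)(i)\,\ell|\le C2^s\eta .$$
For $s\ge1$ this follows from Lemma 5(i) and (4). For $s=0$ it follows from Lemma 5(ii), because $q(\hat f_t(i))-c\hat f_t(i)$ is orthogonal to all linear functionals. Together with Lemma 5(i), this bounds the row norms of $\Psi$ by $C2^{s+s'}\eta/\sqrt r$. It also bounds the entries by $C2^{s+s'}\eta$ when $s'\ge1$, and by symmetry when $s\ge1$.

When $s=s'=0$, Lemma 5(ii) lets us replace $u(i)$ and $v(i')$ by quantized Gaussians at cost $O(\eta)$. For $i\ne i'$ these Gaussians have correlation $O(\eta)$, so $\Psi(i,i')=O(\eta)$. If $u=v$, the diagonal entries on that side are $\pi_0-c^2+O(\eta)$. Subtracting this constant does not alter $\Psi^\circ$ and changes row norms by at most $N^{-1/2}$. Now (3) proves (13).

Expand $H'^j$, where $H'=H-d\,x\otimes y-d\,y\otimes x$ and $d=\langle x,Hy\rangle/(\|x\|^2\|y\|^2)$. Each word other than $H^j$ has $s$ leading letters $H$, $s'$ trailing letters $H$, and a middle part of length $l=j-s-s'\ge1$ that begins and ends with rank-one letters. There are at most $j3^l$ words for each $l$.

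Such a word equals $\beta\,U\otimes V$, where $\beta$ is a product of factors $-d$ and inner products $\langle u,H^iv\rangle$ with $u,v\in\{x,y\}$. On $\mathcal G$ we have $|d|\le4$, so $|\beta|\le4^l$. By Lemma 5(iii) and (9), $\beta$ varies over $\mathcal G$ by at most $Cl4^l\eta$.

Replace $\beta$ by one of its values on $\mathcal G$, and bound the difference by (12). Then drop $1_{\mathcal G}$. This costs at most $4^l2^{s+s'}\eta$, by (4) and $\mathbb P(\mathcal G^c)\le r^{-3}$. Applying (13) gives
$$|||(\mathbb E\,\Xi_j)^\circ|||\le\sum_{l=1}^jj12^l\big(C_025^{j-l}+Cl2^{j-l}\big)\eta\le(C_0j+C)25^j\eta .$$
The entrywise bound follows from the same expansion and Lemma 5(iii). □

### 4.2 Persistence of Regularity

The next argument follows the differential equation method [Wormald 1995]. The relevant equation is $\eta'=\Lambda\eta\ln(1/\eta)$. Its solutions stay polynomially small for any bounded time if they start so.

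Given $L,\delta,T$, set
$$\Lambda=16C_0,\qquad\gamma=e^{-\Lambda T}/20,\qquad\eta_k=r^{-\exp(-\Lambda k/r)/20}.$$
There is no circularity, because $C_0$ depends on neither $\gamma$ nor $M$. Let $k_*$ be the first $k$ such that $k>Tr$ or fewer than $\delta r$ singular values of $R_k$ are at least $\sqrt\delta$.

**LEMMA 8.** *Suppose that $A$ is $r$-incoherent and (1) holds with $K$ large. With probability at least $1-1/r$, we have $\|R_k\|_2\le2$ for all $k\le k_*$, and at every step $k<k_*$ the residual is $\eta_k$-regular and $\mathcal G$ occurs.*

PROOF. Let $Y_k$ have $\lfloor Tr\rfloor$ columns: the vectors $\xi_1,\ldots,\xi_{k-1}$ of Lemma 6, followed by zeros. Call step $k$ *active* if $k<k_*$, $R_k$ is $\eta_k$-regular, $\|Y_k\|\le2$, and all earlier steps were active and had $\mathcal G$ occur. At an active step take $B=Y_k^T$. Set $\xi_k=0$ and $\Xi_{k,j}=0$ unless the step is active and $\mathcal G$ occurs. Write $\mathbb E_k$ for expectation given the earlier steps.

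The following three events hold together with probability at least $1-1/r$.

(a) $\mathcal G$ occurs at every active step. This fails with probability at most $T/r^2$.

(b) For all $k$ and all $j\le r$, the entries of $r^{-1}\sum_{l<k}(\Xi_{l,j}-\mathbb E_l\Xi_{l,j})$ have magnitude at most $25^jr^{-2/5}$. By Azuma's inequality and Lemma 7, each entry fails with probability at most $2\exp(-r^{1/15}/C)$. By (1), a union bound applies.

(c) The vectors $v_k=Y_k^T\xi_k$ satisfy $\|\sum_kv_kv_k^T\|\le2r^{-\gamma}$.

For (c) we use the matrix Freedman inequality [Tropp 2011]. It concerns a martingale of symmetric $D\times D$ matrices starting at zero, with increments of norm at most $\beta$ and predictable quadratic variation of norm at most $V$. The largest eigenvalue reaches $u$ with probability at most $D\exp(-u^2/(2V+2\beta u/3))$. By Lemma 6, $\|v_k\|^2\le Cr^{-2\gamma}$ and $\mathbb E_kv_kv_k^T\preceq Cr^{-1-2\gamma}I$. So we may apply it to $\sum_k(v_kv_k^T-\mathbb E_kv_kv_k^T)$ with $\beta=Cr^{-2\gamma}$, $V=Cr^{-4\gamma}$, and $u=r^{-\gamma}$.

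Assume (a)–(c). Let $k\le k_*$, and suppose all earlier steps were active. The strictly upper triangular part of $Y_k^TY_k$ has columns $v_l$, $l<k$. So $\|Y_k\|^2\le a+o(1)$, and summing (10) gives
$$\|R_k\|_2^2\le1+\frac{1}{2-a}+o(1)<4 .$$

Now let $k<k_*$. Only the kernel bounds in the definition of regularity remain to be checked. First let $j\le2\log_2(1/\eta_k)$. Split $(H_k^j/r)^\circ$ into its initial value, its martingale part, and its drift.

The initial value has entries at most $r^{-1/4}$ and row norms $O(r^{-1/2})$, so its norm is $O(r^{-1/12})$. By (b), the martingale part has norm $O(25^jr^{-1/15})$. Together they contribute at most $25^j\eta_k/2$.

For $l<k$ we have $C_0j+C\le4C_0\ln(1/\eta_l)$, and
$$\eta_{l+1}-\eta_l\ge\eta_l\ln\frac{\eta_{l+1}}{\eta_l}\ge\frac{8C_0}r\,\eta_l\ln\frac1{\eta_l}.$$
By Lemma 7, the drift has norm at most $\frac12 25^j\sum_{l<k}(\eta_{l+1}-\eta_l)\le25^j\eta_k/2$. This proves the required bound for these $j$, including $j=2$.

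In particular, (4) holds for $H_k$. For larger $j$, combining (3), (4), and $\|H_k\|\le2$ gives $|||(H_k^j/r)^\circ|||\le2^{j+1}\le25^j\eta_k$. Thus step $k$ is active, and the induction continues. □

## 5. CONVERGENCE TO THE SPLITTING LAW

We work on the event of Lemma 8. Put $S_k=R_kR_k^T$. Let $\nu_k$ be the probability measure on its eigenvalues with weights proportional to $\lambda^{2L-1}$. By Lemma 6, for $k<k_*$,
$$\hat d_k^2=a^2\int\lambda\,d\nu_k+o(1).\tag{14}$$
Here and below, $o(1)$ is uniform in $k$ as $r\to\infty$.

### 5.1 The Change in the Spectrum

Let $\nu$ be a finitely supported probability measure on $[0,4]$. Take a symmetric matrix $S$ with spectrum in $[0,4]$, and a unit vector $u$ whose spectral measure for $S$ is $a\nu+(1-a)\delta_0$. Put $\Pi=I-uu^T$. For $\varphi\in C^1[0,4]$ with $\varphi(0)=0$, define
$$I_\varphi(\nu)=\operatorname{tr}\varphi\big((1-a)S+a\Pi S\Pi\big)-\operatorname{tr}\varphi(S).$$

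For polynomial $\varphi$, this is a polynomial in the moments $u^TS^ju$. By Lidskii's inequality, $|\operatorname{tr}\varphi(X)-\operatorname{tr}\varphi(Y)|$ is at most $\|\varphi'\|_\infty$ times the trace norm of $X-Y$. Also, $S-\Pi S\Pi$ has trace norm at most $8$. So every $I_\varphi$ is a uniform limit of polynomials in the moments of $\nu$. In particular, it is well defined and uniformly continuous for the weak topology.

By (9), $\hat x^TS_k^j\hat x=a\int\lambda^jd\nu_k+o(1)$ for each fixed $j\ge1$. Hence (11) and the same polynomial approximation give
$$\operatorname{tr}\varphi(S_{k+1})-\operatorname{tr}\varphi(S_k)=I_\varphi(\nu_k)+o(1)\qquad(k<k_*).\tag{15}$$

**LEMMA 9.**

*(i) For a point mass, $I_\varphi(\delta_b)=\varphi(\rho_+^2b)+\varphi(\rho_-^2b)-\varphi(b)$.*

*(ii) If $\varphi$ is convex, then $I_\varphi(\nu)\le-a^2\int\varphi\,d\nu$.*

*(iii) If $\varphi(\lambda)=\ln(1+\lambda/s)$ with $s>0$, and $\nu$ has mean $b$, then $I_\varphi(\nu)\ge I_\varphi(\delta_b)$.*

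PROOF. For (i), take $S=\operatorname{diag}(b,0)$ and $u=(\sqrt a,\sqrt{1-a})^T$. The updated matrix has trace $(1-a^2)b$ and determinant $a^2(1-a)^2b^2$. Its eigenvalues are therefore $\rho_\pm^2b$.

For (ii), the map $X\mapsto\operatorname{tr}\varphi(X)$ is convex. Jensen's inequality in an eigenbasis of $\Pi S\Pi$ containing $u$ gives $\operatorname{tr}\varphi(\Pi S\Pi)\le\operatorname{tr}\varphi(S)-u^T\varphi(S)u$. Thus $I_\varphi(\nu)\le-a\,u^T\varphi(S)u=-a^2\int\varphi\,d\nu$.

For (iii), put $G=u^T(sI+S)^{-1}u$. In a basis containing $u$, the update multiplies the entries in the row and column of $u$ by $1-a$ and fixes the rest. Taking Schur complements gives
$$\exp I_\varphi(\nu)=(1-a)^2+aG\big((2-a)s+a(1-a)b\big).$$
By Jensen's inequality, the point mass minimizes $G$ among measures with mean $b$. □

### 5.2 Proof of Theorem 1

Choose $\epsilon\in(0,1/2)$ small in terms of $\varepsilon$ and $T$, and put $T'=\max(T,9/\epsilon)$. Next choose $\delta\le\epsilon/2$ small in terms of $\epsilon$ and $T'$. Choose $L_0$ so that $(1-\delta)^{2L_0-2}\le\delta^3$. Apply Lemma 8 with $T'$ in place of $T$.

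Let $b_k$ be the minimum, over $l\le k$, of the $\lceil\delta r\rceil$th largest eigenvalue of $S_l$. This sequence is nonincreasing and at most $1$. Let $k_0$ be the first $k$ with $b_k<\epsilon$ or $k>T'r$. Then $k_0\le k_*$.

*Most steps act near $b_k$.* For $k<k_0$, since $\operatorname{tr}S_k\le r$,
$$\nu_k[0,b_k-\delta]\le\frac{r(b_k-\delta)^{2L-2}}{\delta r\,b_k^{2L-1}}\le\delta.\tag{16}$$
By (14), $\hat d_k^2\ge\epsilon/8$ at these steps, so $k_0\le1+8r/\epsilon\le T'r$. It follows that fewer than $\delta r$ eigenvalues of $S_{k_0}$ are at least $\epsilon$.

Fix a level $h>0$ and let $\varphi(\lambda)=(\lambda-h)_+^2$. If $b_k\le h$ for some $k<k_0$, then $\operatorname{tr}\varphi(S_k)\le16\delta r$ at the first such step. Sum (15) from that step and use Lemma 9(ii):
$$a^2\sum_{k<k_0,\ b_k\le h}\int(\lambda-h)_+^2\,d\nu_k\le16\delta r+o(r).$$
Apply this at the $O(\delta^{-1/3})$ levels obtained by rounding the $b_k$ up to multiples of $\delta^{1/3}$. Together with (16), this gives
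$$\sum_{k<k_0}\int(\lambda-b_k)^2\,d\nu_k\le C_1\delta^{2/3}r,\tag{17}$$
where $C_1$ depends only on $T'$.

*The levels $b_k$ are close to $\theta_k^2$.* For $1\le i\le\lceil1/\epsilon\rceil$, choose a nondecreasing $C^1$ function $\varphi_i$ that is $0$ on $[0,i\epsilon]$ and $1$ on $[(i+1)\epsilon,4]$. Put
$$\Phi_i(\lambda)=\sum_w\varphi_i(\rho_w^2\lambda),$$
a finite sum. By Lemma 9(i), $I_{\Phi_i}(\delta_b)=-\varphi_i(b)$. Also, $\operatorname{tr}\Phi_i(S_1)=\sum_k\varphi_i(\theta_k^2)$ and $0\le\operatorname{tr}\Phi_i(S_{k_0})\le\delta r\max\Phi_i$.

Sum (15) over $k<k_0$, using (17) and the uniform continuity of $I_{\Phi_i}$. The functions $\Phi_i$ do not depend on $\delta$, so for $\delta$ small enough,
$$\Big|\sum_k\varphi_i(\theta_k^2)-\sum_{k<k_0}\varphi_i(b_k)\Big|\le\epsilon r\qquad\text{for all }i.$$
Redefine $b_k=0$ for $k\ge k_0$. The number of terms of either sequence above $(i+1)\epsilon$ exceeds the number of terms of the other above $i\epsilon$ by at most $J=\lceil\epsilon r\rceil$. Hence $b_{k+J}\le\theta_k^2+2\epsilon$ and $\theta_{k+J}^2\le b_k+2\epsilon$. Both sequences are nonincreasing and lie in $[0,1]$, so telescoping gives
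$$\sum_{k\le Tr}|b_k-\theta_k^2|\le2\epsilon Tr+2J.\tag{18}$$

*The SDD values.* By (14) and (17),
$$\sum_{k<k_0}|\hat d_k^2-a^2b_k|\le\sqrt{C_1T'}\,\delta^{1/3}r+o(r).$$
The steps $k_0\le k\le Tr$ change the residual by a matrix of rank at most $Tr$. By the Eckart–Young theorem, their values $\hat d_k^2$ sum to at most the sum of the $\lfloor Tr\rfloor$ largest eigenvalues of $S_{k_0}$. That sum is at most $4\delta r+\epsilon Tr$. These two bounds and (18) prove the theorem. □

### 5.3 Proof of Theorem 2

Put $\beta=p/2\in(0,1)$, and apply Lemma 8 with $\delta$ small in terms of $\varepsilon$ and $T$. By scaling,
$$\lambda^\beta=C_\beta\int_0^\infty\ln(1+\lambda/s)\,s^{\beta-1}ds$$
for a constant $C_\beta>0$. Restricting the integral to a large compact subinterval of $(0,\infty)$ gives a $C^1$ function $\varphi$ with $0\le\lambda^\beta-\varphi(\lambda)\le\delta$ on $[0,4]$.

By Lemma 9(i), Lemma 9(iii), and $\rho_+^p+\rho_-^p=1$, we have $I_\varphi(\nu)\ge-2\delta$ for every $\nu$. Since $\operatorname{rank}A\le r$, summing (15) gives
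$$\operatorname{tr}S_k^\beta\ge\sum_j\sigma_j^p-4T\delta r\qquad(k\le k_*).\tag{19}$$

Suppose that $k_*>Tr$. Since $S_{k+1}$ has rank at most $r+k$, Hölder's inequality gives
$$\|A-A_k\|_F^2=\operatorname{tr}S_{k+1}\ge(r+k)^{1-1/\beta}\big(\operatorname{tr}S_{k+1}^\beta\big)^{1/\beta}.$$
With (19), this proves the claim for small $\delta$.

If $k_*\le Tr$, the definition of $k_*$ gives $\operatorname{tr}S_{k_*}^\beta\le4\delta r+(T+1)\delta^\beta r$. By (19), $\sum_j\sigma_j^p\le10T\delta^\beta r$. The claimed lower bound is then negative for small $\delta$. □

## 6. SIGN VECTORS

Replacing $\mathcal S$ by $\{-1,1\}$ gives the signed cut decomposition of Neal Riasanovsky and El Kazdadi [2024], for which $Q(s)=\operatorname{sign}(s)$. We keep the Gaussian start and the fixed number of inner iterations.

**THEOREM 3.** *Theorems 1 and 2 and the corollary hold for sign vectors, with $a=2/\pi$ in place of the ternary value.*

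PROOF. Take $\tau_*=0$, $\pi_0=1$, and $c=\sqrt{2/\pi}$, and hold every threshold at zero. The update (6), the last two identities in (5), and the three paragraphs on thresholds in Lemma 4 are then unnecessary. All other steps are unchanged. □

In this case $\rho_+\approx0.6958$, $\rho_-\approx0.3325$, and $p\approx1.047$. The saturation rate is about $(k/r)^{-0.455}$. Allowing zero entries thus changes the exponent of convergence, from $0.455$ to $0.818$.

## 7. CONCLUSIONS

For incoherent matrices in the range (1), with Gaussian starts and many inner iterations, the singular values determine the first $O(r)$ SDD values through a two-way splitting rule. Since $a\theta_1<\sigma_1$ while $a^2\sum\theta_k^2=\sum\sigma_j^2$, the predicted values start below the singular values and later exceed them. This is the pattern Kolda and O'Leary observed.

The results are asymptotic, and we have not estimated $K$. They do not cover deterministic starting vectors, exact solution of each rank-one subproblem, or ranks comparable to the dimensions. In particular, they do not apply directly to the small sparse matrices of the original experiments.
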